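# Detecting Orbitopal Symmetries with Incomplete Leading Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assignment constraints reveal part of an orbitopal symmetry of a binary program. We ask how many variables may lie outside these constraints before detection becomes hard. For $q\ge5$ blocks, with $k$ uncovered variables per block, we give a $k^{O(k)}N^{O(1)}$ algorithm. Here $N$ is the input length, $q$ is part of the input, and the other constraints are arbitrary. For each fixed $q\ge5$, we improve the factor $k^{O(k)}$ to $2^{O(k)}$, which is optimal under the Exponential Time Hypothesis.

---

Orbitopes [10] handle symmetries that permute the $q$ columns, or *blocks*, of a matrix of binary variables. Before they can be used, this matrix has to be found.

Berthold and Pfetsch [7] observed that assignment constraints help in this task. These *leading constraints* give the rows of the matrix, though not the order within each row. If every variable lies in a leading constraint and every other constraint stays within one block, their method takes linear time. Without leading constraints, they prove graph-isomorphism hardness. They also state, without proof, that a constant number of uncovered variables per block can be tolerated.

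Later methods are either heuristic [8, 14] or need further assumptions. Anders, Schweitzer, and Soos [2] start from generators of the symmetry group and treat matrices on which this group induces nothing but the block permutations. The method of Anders, Brenner, and Rattan [1] is guaranteed to succeed for such matrices if the model graph is a Tinhofer graph. Algorithms for hypergraphs with bounded color classes [3, 17] can compute the symmetry group, but their running time is exponential in $q$. They also leave the task of finding the matrix within the group.

In this paper, we ask how the complexity depends on the number $k$ of uncovered variables per block. We make no assumption on the remaining constraints or on the symmetry group. For $q\ge5$, we show that detection is possible in $k^{O(k)}N^{O(1)}$ time, with an exponent independent of $q$ and without an isomorphism oracle. This includes a polynomial algorithm for complete leading systems. Without leading constraints, it shows that detection is fixed-parameter tractable in the block size. For fixed $q\ge5$, we locate the threshold: $k=O(\log N)$ is tractable, and under the Exponential Time Hypothesis (ETH) larger $k$ is not. Our algorithms use the simplicity of the alternating group and do not cover $q\in\{3,4\}$.

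One ingredient is of independent interest. Schweitzer [16] finds graph isomorphisms that move at most $s$ vertices in $s^{O(s)}N^{O(1)}$ time. Arvind, Köbler, Kuhnert, and Torán [4] extended fixed-parameter tractability to hypergraphs, with the hyperedge size as a second parameter. We obtain Schweitzer's bound for hyperedges of arbitrary size.

## 1 Orbitopal Symmetries and Leading Sets

In this section, we state the problem and the results that we quote.

We write $[n]=\{1,\dots,n\}$, and $\mathfrak S(W)$ and $\mathfrak A(W)$ for the symmetric and alternating groups on $W$. Permutations are composed from right to left. The *support* of a permutation is the set of points it moves. If a group $H$ leaves $W$ invariant, $H^W$ is the group induced on $W$. Groups are given by generators, so orbits, pointwise stabilizers, and membership are computable in polynomial time [18]. For $k\le1$, we read $k^{O(k)}$ as a constant.

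A *system* $R$ on a set $V$ is a finite multiset of pairs $(a,\beta)$, where $a\colon V\to\Sigma$ is a vector of symbols and $\beta$ is a label. A permutation $g$ of $V$ acts by $(ga)(gv)=a(v)$ and keeps the labels. The restriction $R|W$ arises by restricting all vectors to $W$, keeping labels and adding up multiplicities.

A binary program (BP)
$$\min\{c^Tx : Ax\le b,\ x\in\{0,1\}^V\}$$
yields a system. It consists of the rows of $A$, labeled by their right-hand sides, and of $c$ with a label of its own. The symmetries of the formulation are the permutations $g$ with $gR=R$, that is, the *automorphisms* of $R$. Throughout, $N$ denotes the encoding length of the input.

Let $e_1,\dots,e_r$ be injective maps with a common domain $X$. We call them *disjoint* if their images are pairwise disjoint. In this case, $(e_1\,\cdots\,e_r)$ denotes the product of the cycles $(e_1(x)\,\cdots\,e_r(x))$ over all $x\in X$.

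**Definition 1.1.** *Let $|W|=wq$. A* tuple *is an injective map $[w]\to W$. An* arrangement *of $W$ is a sequence $f=(f_1,\dots,f_q)$ of disjoint tuples. Its* blocks *are the images of the $f_j$, and its* lines *are the sets $\{f_1(x),\dots,f_q(x)\}$. The* swaps *$(f_i\,f_j)$ generate a group $D(f)\cong\mathfrak S([q])$. If $D(f)\le\Gamma$, we call $f$ a* $\Gamma$-arrangement.

An orbitopal symmetry in the sense of [7] is an arrangement of $V$ whose swaps are automorphisms. The variables of a leading constraint form one of its lines.

**Definition 1.2.** *An* instance *consists of a system $R$ on $V$, a number $q$, and disjoint $q$-element sets $S_1,\dots,S_p\subseteq V$, the* leading sets*. The set $U$ of the remaining,* uncovered *variables has size $kq$. Let $G$ be the group of automorphisms of $R$ that map every $S_i$ to itself. A* solution *is a $G$-arrangement of $V$ in which every $S_i$ is a line.*

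If $f$ is a solution and $g\in G$, then $gf=(gf_1,\dots,gf_q)$ is a solution as well. The lines of a solution that lie in $U$ form an arrangement of $U$.

As an example, consider graph coloring with assignment variables $x_{vc}$ and indicators $y_c$ for the used colors. The equations $\sum_c x_{vc}=1$ give the leading sets, and $k=1$. Requiring two vertices to have the same color by $x_{uc}+x_{vc'}\le1$ for all $c\ne c'$ keeps the orbitopal symmetry. The BP then no longer decomposes when the leading constraints are removed.

We use three published results.

**(F1)** The automorphism group of a vertex-colored hypergraph with color classes of size at most $b$ can be computed in $2^{O(b)}N^{O(1)}$ time [3, 17].

**(F2)** Let $H\le\mathfrak S(W)$, and let $\varphi\colon H\to\mathfrak S([q])$ be an epimorphism with $q>\max\{8,2+\log_2|W|\}$. Then some point stabilizer $H_u$ satisfies $\varphi(H_u)\not\ge\mathfrak A([q])$. This is part of Babai's Unaffected Stabilizer Theorem [6, Theorem 1.3.1].

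**(F3)** An abelian quotient of a permutation group of degree $k$ has order at most $3^{k/3}$ [11].

## 2 Symmetries of Small Support

A swap moves only $2k$ uncovered variables. We therefore begin with a search for automorphisms of small support.

Let $R$ and $R'$ be systems on $V$ with $M$ elements in total. A *pattern* $\alpha$ consists of a label and a map $T\to\Sigma$, where $T\subseteq V$ is its *domain*. Let $R(\alpha)$ count the elements of $R$ that have this label and extend this map. We call $\alpha$ a *witness* if $R(\alpha)\ne R'(\alpha)$.

Witnesses can be kept short even if the constraints are long. This follows from a well-known halving argument, see [12].

**Lemma 2.1.** *Let $R\ne R'$ and $X\subseteq V$. In polynomial time, one can find a witness with domain $T$ such that $|T|\le\log_2M$ and $T\cap X$ is inclusion-minimal among all witnesses.*

*Proof.* A witness whose domain avoids a set $Y$ exists if and only if $R|(V\setminus Y)\ne R'|(V\setminus Y)$. Greedily choose a maximal $Y\subseteq X$ with this property. By maximality, every witness avoiding $Y$ meets $X$ in exactly $X\setminus Y$, and no witness meets $X$ in a proper subset of $X\setminus Y$.

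Consider the elements whose multiplicities in the two restrictions differ. Let $Z$ be the set of those with one fixed label that occurs among them. While $|Z|>1$, pick a coordinate on which $Z$ is not constant, fix it to a least frequent value occurring there, and delete the other vectors from $Z$. Each step at least halves $|Z|$. In the end, exactly one element with differing multiplicities extends the resulting pattern, which is therefore a witness. □

**Lemma 2.2.** *Let $\rho R=R'$, and let $\alpha$ be a witness with domain $T$ such that $T\cap X$ is inclusion-minimal. Then $\rho$ moves a point of $T\setminus X$, or $X$ contains two points of the same cycle of $\rho$.*

*Proof.* We have $R'(\rho\alpha')=R(\alpha')$ for every pattern $\alpha'$. Hence $R$ and $R'$ have the same sum over the $\langle\rho\rangle$-orbit of $\alpha$. This orbit must therefore contain a second witness $\rho^i\alpha\ne\alpha$. In particular, $\rho^i$ moves some $z\in T$.

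Suppose that both alternatives fail. Then every $y\in T$ moved by $\rho^i$ satisfies $y\in X$ and $\rho^iy\notin X$. Thus $\rho^iT\cap X$ consists of points of $T\cap X$ that are fixed by $\rho^i$. It misses $z\in T\cap X$, contradicting minimality. □

Let $\ell(\sigma)$ be the least number of transpositions whose product is $\sigma$. Multiplying $\sigma$ by a transposition of two points in one of its cycles decreases $\ell(\sigma)$ by one. The idea of branching on such transpositions, and the derivation of part (ii) below from part (i), follow [16] and [4].

**Theorem 2.3.** *Let $R,R'$ be systems on $V$, let $U\subseteq V$, and let $s\in\mathbb N$. Call a permutation* small *if its support lies in $U$ and has size at most $s$. In $s^{O(s)}N^{O(1)}$ time, one can*

*(i) find a small $\pi$ with $\pi R=R'$, if there is one;*

*(ii) compute the group $P_s$ generated by all small automorphisms of $R$.*

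*Proof.* We build a search tree with nodes $(\pi,X)$ and root $(\mathrm{id},\emptyset)$. If $\pi R=R'$, we output $\pi$. Otherwise, we apply Lemma 2.1 to $\pi R$, $R'$, and $X$, and create the children

- $(\pi,X\cup\{z\})$ for all $z\in(T\cap U)\setminus X$, and
- $(t\pi,X)$ for all transpositions $t$ of two points of $X$.

We allow at most $s$ steps of each kind on a path. The support of $\pi$ stays inside $X$, so all outputs are small. The tree has depth at most $2s$ and degree at most $s^2+\log_2M$. Since $x^{2s}\le(2s)!\,e^x$ for $x\ge0$, its size is $s^{O(s)}M^{O(1)}$.

Let $\sigma$ be small with $\sigma R=R'$. We claim that some output $\pi$ satisfies
$$\operatorname{supp}\pi\subseteq\operatorname{supp}\sigma\quad\text{and}\quad \ell(\sigma\pi^{-1})\le\ell(\sigma).\tag{1}$$
Consider a node without output for which $X\subseteq\operatorname{supp}\sigma$. The permutation $\rho=\sigma\pi^{-1}$ maps $\pi R$ to $R'$, and its support lies in $\operatorname{supp}\sigma$. By Lemma 2.2, some child either adds a point of $\operatorname{supp}\sigma$ to $X$ or decreases $\ell(\rho)$. Starting at the root, each of these events can occur at most $s$ times. Following such children, we reach an output satisfying (1). This proves (i).

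For (ii), run the search on the pair $(tR,R)$ for every transposition $t$ of $U$. Every output $\pi$ gives an automorphism $\pi t$ of $R$, and we keep the small ones.

Let $\sigma\ne\mathrm{id}$ be a small automorphism, and choose $t$ within one of its cycles. Applying (1) to $\sigma t$ yields a kept automorphism $\pi t$ with support in $\operatorname{supp}\sigma$. The automorphism $\sigma(\pi t)^{-1}=\sigma t\pi^{-1}$ is small and has smaller length than $\sigma$. By induction on the length, the kept automorphisms generate $\sigma$. □

Hypergraphs are the special case of 0/1-vectors.

We return to instances as in Definition 1.2. A *trace* is a product of $p$ transpositions, one from each leading set. Every swap of a solution has the form $\sigma t$, where $t$ is a trace and $\sigma$ moves $2k$ points, all in $U$.

**Corollary 2.4.** *In $q^{2p}k^{O(k)}N^{O(1)}$ time, one can compute a group $H\le G$ that contains $D(f)$ for every solution $f$.*

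*Proof.* For each trace $t$, use Theorem 2.3 with $s=2k$ to look for a small $\pi_t$ with $\pi_ttR=R$. Let $H$ be generated by $P_{4k}$ and the automorphisms $\pi_tt$ found. If $\sigma t$ is a swap of a solution, then $\pi_t$ exists and $(\sigma t)(\pi_tt)^{-1}=\sigma\pi_t^{-1}\in P_{4k}$. □

## 3 Elimination of Leading Sets

In the following, we remove the factor $q^{2p}$ by applying Corollary 2.4 to only a few leading sets at a time.

Let $\mathfrak A=\prod_i\mathfrak A(S_i)$. We call an instance *wide* if either $k=0$ and $q\ge5$, or $k\ge1$ and $q>\max\{8,2+\log_2(kq)\}$.

**Definition 3.1.** *A* link *is a surjection $\psi\colon\Omega\to S$, where $S$ is a leading set and $\Omega$ is another leading set or a subset of $U$, such that the following holds. For every solution $f$, the group $D(f)$ leaves $\Omega$ invariant and commutes with $\psi$.*

The commutator argument in the next proof is standard for subdirect products; compare [6, Section 8.1] and the linked orbits of [5].

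**Lemma 3.2.** *For a wide instance with $\mathfrak A\not\le G$, one can find a link, or conclude that there is no solution, in $k^{O(k)}N^{O(1)}$ time.*

*Proof.* For this proof, extend the label of each vector by recording on which leading sets it is constant, and with which values. This does not change $G$. Let $M$ be the number of elements of $R$. For $I\subseteq[p]$, put
$$R_I=R\,\Big|\Big(U\cup\bigcup_{i\in I}S_i\Big),\qquad \mathfrak A_I=\prod_{i\in I}\mathfrak A(S_i).$$
Call $I$ *bad* if $R_I$ is not invariant under $\mathfrak A_I$. This can be tested on generators. The set $[p]$ is bad and $\emptyset$ is not. By deleting indices, we find a bad $I$ such that $I\setminus\{j\}$ is not bad for any $j\in I$. We claim that
$$q^{|I|-1}\le M.\tag{2}$$

Choose $r\in R_I$ and $g\in\mathfrak A_I$ such that $r$ and $gr$ have different multiplicities in $R_I$. Suppose that $r$ is constant on $S_j$ for some $j\in I$. Then its label determines the entries on $S_j$. Hence $r$ and $gr$ have the same multiplicities as their restrictions have in $R_{I\setminus\{j\}}$. These are equal, because $I\setminus\{j\}$ is not bad, a contradiction.

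So $r$ is nonconstant on every $S_j$ with $j\in I$. The alternating group is transitive on the subsets of any given size, so a nonconstant vector on $S_j$ has at least $q$ images under $\mathfrak A(S_j)$. Fix $j\in I$. The restriction of $r$ has at least $q^{|I|-1}$ images under $\mathfrak A_{I\setminus\{j\}}$, and all of them occur in $R_{I\setminus\{j\}}$. This proves (2).

By (2), we can apply Corollary 2.4 to $R_I$ within the stated time. The resulting group $H$ contains the restriction of $D(f)$ for every solution $f$ of the given instance. If $H^{S_i}\ne\mathfrak S(S_i)$ for some $i\in I$, there is no solution.

Otherwise, we search for $i\in I$, a point $z\in S_i$, and a point $u\notin S_i$ in the domain of $H$, such that $H_u$ fixes $z$. Given these, $\psi(hu)=hz$ for $h\in H$ is a well-defined surjection from the orbit of $u$ onto $S_i$. It commutes with $H$, so it is a link.

It remains to show that such points exist whenever there is a solution $f$. Since $I$ is bad, some $S=S_i$ with $i\in I$ satisfies $\mathfrak A(S)\not\le H$. Let $Z$ range over $U$ and the sets $S_j$ with $j\in I\setminus\{i\}$. The pointwise stabilizer $H_{(Z)}$ is normal in $H$. As $q\ge5$, the group it induces on $S$ is trivial or contains $\mathfrak A(S)$.

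Suppose that the latter holds for all $Z$. The iterated commutator of the groups $H_{(Z)}$ lies in their intersection, so it moves only points of $S$. Since $\mathfrak A(S)$ is perfect, this commutator contains $\mathfrak A(S)$, a contradiction.

Hence some $H_{(Z)}$ acts trivially on $S$. Then $Z\ne\emptyset$, and the action on $S$ factors through an epimorphism $\varphi\colon H^Z\to\mathfrak S(S)$. There is a point $u\in Z$ with $(H_u)^S\ne\mathfrak S(S)$. Indeed, if $Z$ is a leading set, then $\varphi$ is an isomorphism and any $u$ will do. If $Z=U$, we use (F2).

Finally, $D(f)_u$ induces on $S$ the full stabilizer of a point $z$. This is a maximal subgroup of $\mathfrak S(S)$, so it equals $(H_u)^S$. □

Given a link $\psi\colon\Omega\to S$, we *eliminate* $S$ as follows. In every vector $a$, replace the entry $a(v)$ by the pair $(a(v),a(\psi v))$ for all $v\in\Omega$, and delete the entries on $S$. Then add the incidence vectors of the $q$ fibers of $\psi$, with a new common label. This gives an instance on $V\setminus S$ with the same set $U$. Let $G'$ be its group.

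**Lemma 3.3.** *Every solution restricts to a solution of the new instance, and $(G')^U\le G^U$. If $\Omega$ is a leading set, every solution of the new instance extends to a solution of the old one.*

*Proof.* A permutation $g'$ of $V\setminus S$ preserves the set of added vectors if and only if it extends to a permutation $g$ of $V$ that leaves $\Omega$ invariant and commutes with $\psi$. The recoding $a\mapsto a'$ is injective, because $\psi$ is surjective. For such $g$, it satisfies $(ga)'=g'a'$. Hence $G'$ consists precisely of the restrictions of those elements of $G$ that leave $\Omega$ invariant and commute with $\psi$. This gives the first two claims.

If $\Omega$ is a leading set, $\psi$ is a bijection. We extend a solution by putting $\psi(v)$ into the block of $v$. The extended swaps commute with $\psi$, so they lie in $G$. □

An elimination removes $q$ variables and adds $q$ vectors. If we renumber the symbols after each step, all instances in a sequence of eliminations have polynomial size. In a wide instance, at most $p$ eliminations therefore either refute the instance or achieve $\mathfrak A\le G$.

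**Proposition 3.4.** *For $k=0$ and $q\ge5$, one can find a solution, or decide that there is none, in $N^{O(1)}$ time.*

*Proof.* By Lemmas 3.2 and 3.3, we may assume that $\mathfrak A\le G$. All traces lie in one coset of $\mathfrak A$, so either all or none of them belong to $G$. In the first case, every arrangement with lines $S_1,\dots,S_p$ is a solution. In the second case, there is no solution. □

**Proposition 3.5.** *Let $k\ge1$ and $q\ge5$. One can either conclude that there is no solution, or compute a group $\Gamma\le G^U$ that contains $D(f)^U$ for every solution $f$. This is possible in $2^{O(kq)}N^{O(1)}$ time, and also in $k^{O(k)}N^{O(1)}$ time.*

*Proof.* For the first bound, we compute $G$ by (F1). Record multiplicities in the labels. Take the vertex set $V\times\Sigma$, with color classes $U\times\{c\}$ and $S_i\times\{c\}$ for $c\in\Sigma$. Add singleton classes for all labels and for one more vertex $*$. The hyperedges are
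$$\{(v,a(v)):v\in V\}\cup\{\beta\}\ \text{ for }(a,\beta)\in R,\qquad (\{v\}\times\Sigma)\cup\{*\}\ \text{ for }v\in V.$$
The automorphisms of this hypergraph correspond to the elements of $G$, and its classes have size at most $kq$.

If the instance is not wide, then $q\le\max\{8,4+2\log_2k\}$, and the first bound implies the second.

If it is wide, we eliminate leading sets until $\mathfrak A\le G$. By Lemma 3.3, it suffices to find $\Gamma$ for the resulting instance. Fix one trace $t$. Whenever $\sigma t'$ is a swap of a solution, also $\sigma t\in G$. Use Theorem 2.3 with $s=2k$ to find a small $\pi$ with $\pi t\in G$; if there is none, there is no solution. Then $\sigma\pi^{-1}\in P_{4k}$ for all such $\sigma$, and we take $\Gamma=\langle\pi,P_{4k}\rangle^U$. □

## 4 Arrangements of the Uncovered Variables

In this section, $\Gamma\le\mathfrak S(U)$ is arbitrary, with $|U|=kq$, $k\ge1$, and $q\ge5$. A list of arrangements of $U$ is *complete* if, for every $\Gamma$-arrangement $f$, it contains $\gamma f$ for some $\gamma\in\Gamma$.

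The next lemma shows that, once four blocks are known, all further blocks except the last two can be chosen greedily. This holds although a candidate block may cut across several blocks of the arrangement sought.

**Lemma 4.1.** *Let $f$ be a $\Gamma$-arrangement and $4\le j\le q-3$. Let $g$ be a tuple disjoint from $f_1,\dots,f_j$ with $(f_1\,g)\in\Gamma$. Then some $\gamma\in\Gamma$ fixes $f_1,\dots,f_j$ and satisfies $\gamma g=f_{j+1}$.*

*Proof.* Call a tuple $h$ *good* if it is disjoint from $f_1,\dots,f_j$ and $(f_1\,h)\in\Gamma$. Then $(f_i\,h)\in\Gamma$ for all $i\le j$. The tuples $g,f_{j+1},\dots,f_q$ are good.

Write $h^X$ for the restriction of $h$ to $X\subseteq[k]$. Call $X$ *separable* if $(f_1^X\,f_2^X\,f_3^X)\in\Gamma$. By conjugation with $D(f)$, any three distinct indices may be used in this definition. We make three observations.

(a) *The separable sets form a Boolean algebra.* The set $[k]$ is separable, and hence so is the complement of a separable set. For separable $X$ and $Y$, the commutator of $(f_1^X\,f_2^X\,f_3^X)$ and $(f_3^Y\,f_4^Y\,f_5^Y)$ shows that $X\cap Y$ is separable. The minimal nonempty separable sets, called *atoms*, therefore partition $[k]$.

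(b) *If $X$ is separable and $e,e',e''$ are disjoint restrictions of good tuples to $X$, then $(e\,e'\,e'')\in\Gamma$.* For good $h$, conjugation with $(f_3\,h)$ gives $(f_1^X\,f_2^X\,h^X)\in\Gamma$. The three elements obtained in this way for $e,e',e''$ generate the alternating group on the five maps $f_1^X,f_2^X,e,e',e''$.

(c) *If $h,h'$ are good and $Y$ is separable, then $X=\{x:h(x)\in h'(Y)\}$ is separable.* The permutation $\delta=(f_2^Y\,f_3^Y\,h'^Y)$ lies in $\Gamma$ and fixes $f_1$. The tuple $\delta h$ agrees with $h$ outside $X$, and the image of $e=(\delta h)^X$ lies in the second block. Therefore
$$(f_1\,h)\,\delta\,(f_1\,h)\,\delta^{-1}=(f_1\,h)(f_1\ \delta h)=(f_1^X\ e\ h^X)\in\Gamma .$$
Conjugation with $(f_3\,h)$ and $(f_4\,h)$ yields $(f_1^X\,e\,f_3^X)$ and $(f_1^X\,e\,f_4^X)$. These generate a group containing $(f_1^X\,f_3^X\,f_4^X)$, which proves (c).

Call $h(X)$ a *cell* if $h$ is good and $X$ is an atom. If two cells $h(X)$ and $h'(Y)$ meet, then (c) gives $h(X)\subseteq h'(Y)$, and the reverse inclusion holds by symmetry. So any two cells are equal or disjoint.

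We now correct $g$ on one atom $X$ at a time. Put $e=g^X$ and $e_i=f_{j+i}^X$ for $i=1,2,3$. The image of $e$ meets at most one of the images of the $e_i$.

- If $e$ is disjoint from $e_1$, choose $i\in\{2,3\}$ with $e$ disjoint from $e_i$, and let $\gamma=(e\,e_1\,e_i)$.
- Otherwise, $e$ is disjoint from $e_2$ and $e_3$, and we let $\gamma=(e_2\,e_1\,e_3)(e\,e_2\,e_3)$.

By (b), $\gamma\in\Gamma$. It fixes $f_1,\dots,f_j$, so $\gamma g$ is good, and it maps $e$ to $e_1$. If $g$ already agrees with $f_{j+1}$ on another atom $X'$, then $g(X')$ avoids the support of $\gamma$. Treating all atoms in turn proves the lemma. □

**Proposition 4.2.** *A complete list of at most $(2k)^{6k}$ arrangements can be computed in $k^{O(k)}N^{O(1)}$ time.*

*Proof.* We write arrangements block by block as sequences of $kq$ points. For the analysis, fix a $\Gamma$-arrangement $f$. Call a sequence *promising* if it is an initial segment of $\gamma f$ for some $\gamma\in\Gamma$.

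An *extension step* computes the orbits of the pointwise stabilizer of the current sequence on the unused points. If there are more than $2k$ orbits, it discards the sequence. Otherwise, it branches by appending one representative of each orbit.

The stabilizer of a promising sequence contains all swaps among the untouched blocks of $\gamma f$. So it has at most $k$ orbits meeting these blocks, and fewer than $k$ unused points lie elsewhere. A promising sequence is therefore not discarded, and one of its extensions is promising.

We first perform $4k$ extension steps, obtaining at most $(2k)^{4k}$ sequences. Each is continued as follows. For $j=4,\dots,q-3$, perform $k$ more steps. Keep *only one* of the resulting new tuples, namely any one whose swap with the first tuple lies in $\Gamma$. If there is none, discard the sequence. For a promising sequence such a tuple exists, and by Lemma 4.1 every choice leaves the sequence promising.

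Finally, append the at most $2k$ remaining points in all possible orders. □

For small $q$, a different enumeration is faster.

**Proposition 4.3.** *A complete list, up to renumbering of the lines, can be computed in $2^{O(kq\log q)}N^{O(1)}$ time.*

*Proof.* Enumerate the at most $q^{kq}$ ordered partitions of $U$ into blocks $B_1,\dots,B_q$ of size $k$. Suppose that $f$ is a $\Gamma$-arrangement with these blocks. By renumbering lines, we may assume that $f_1$ is a prescribed tuple with image $B_1$. If one of the steps below fails, or the stated index bound is violated, we discard the partition.

For $j\ge2$, call a tuple $h$ with image $B_j$ *admissible* if $(f_1\,h)\in\Gamma$. Let $\Gamma_j$ consist of the elements of $\Gamma$ with support in $B_1\cup B_j$. The admissible tuples on $B_j$ are exactly the tuples $\gamma f_1$ with $\gamma\in\Gamma_j$ and $\gamma B_1=B_j$. For one direction, take $\gamma=(f_1\,h)$. For the other, choose $l\notin\{1,j\}$. Then $\gamma(f_1\,f_l)\gamma^{-1}=(\gamma f_1\ f_l)$, and we conjugate with $(f_1\,f_l)$.

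The orbit of the set $B_1$ under $\Gamma_j$ has at most $4^k$ members. By enumerating it, we find an admissible tuple $h_j$ for each $j$. Using Schreier generators, we also obtain the group $K$ induced on $B_q$ by the setwise stabilizer of $B_q$ in $\Gamma_q$. The admissible tuples on $B_q$ form the set $Kh_q$.

Let $K_0\le K$ consist of the elements of $\Gamma$ with support in $B_q$. Lift two elements of $K$ to $\Gamma_q$, and conjugate one lift with $(f_1\,f_2)$. Both permutations now preserve all blocks, and their supports meet only within $B_q$. Their commutator thus lies in $K_0$. Hence $[K,K]\le K_0$, and (F3) gives $|K:K_0|\le3^{k/3}$.

We list $(f_1,h_2,\dots,h_{q-1},\kappa h_q)$ for all $\kappa$ in a transversal of $K_0$ in $K$. One of these arrangements is an image of $f$ under $\Gamma$. To see this, apply $(h_j\,f_q)(f_j\,f_q)\in\Gamma$ to the current $f$, for $j=2,\dots,q-1$ in turn. This preserves all blocks, replaces $f_j$ by $h_j$, and changes no other tuple except $f_q$. The final $f_q$ is admissible, so an element of $K_0$ maps it to a listed tuple $\kappa h_q$. □

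## 5 Complexity of Detection

We can now combine the preceding results.

**Theorem 5.1.** *For instances with $q\ge5$, where $q$ is part of the input, one can find a solution or decide that there is none in time*
$$\min\{k^{O(k)},\,2^{O(kq\log q)}\}\cdot N^{O(1)}.$$

*Proof.* By Proposition 3.4, we may assume $k\ge1$. Compute $\Gamma$ by Proposition 3.5 and a complete list by Proposition 4.2 or 4.3. For each listed arrangement, add its lines to the leading sets of the original instance and apply Proposition 3.4. Any solution found in this way solves the original instance.

Conversely, let $f$ be a solution. Its restriction to $U$ is a $\Gamma$-arrangement, so some $\gamma\in\Gamma$ maps its lines to those of a listed arrangement. Since $\Gamma\le G^U$, the element $\gamma$ extends to some $g\in G$. Then $gf$ solves one of the tested instances. □

For two blocks and no leading constraints, detection amounts to finding a fixed-point-free involution, which is NP-complete by Lubiw [13]. We need a lower bound for larger $q$.

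**Theorem 5.2.** *Fix $q\ge3$. Deciding whether a BP has an orbitopal symmetry with $q$ blocks is NP-complete. Under ETH, it is not possible in $2^{o(k)}N^{O(1)}$ time, where $k$ is the block size. Both statements also hold if we ask for an orbitopal symmetry all of whose lines are supports of set packing constraints of the BP.*

*Proof.* Membership in NP is clear. We reduce from positive 1-in-3-SAT. Here we are given three-element subsets $Z_1,\dots,Z_w$ covering $\{y_1,\dots,y_\nu\}$, and we ask for a truth assignment with exactly one true variable in each $Z_l$. This problem is NP-complete [15]. The standard reduction from 3-SAT has linear size, so by sparsification [9], ETH excludes $2^{o(w)}$ algorithms.

For each $l$ and each map $\phi\colon Z_l\to[q]$, introduce a variable $x_{l,\phi}$ with objective coefficient $l$. The variables belonging to $Z_l$ form a cube $[q]^3$, and $k=wq^2$. For $i\in[\nu]$ and $c\in[q]$, add the constraint
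$$\sum_{l\,:\,y_i\in Z_l}\ \ \sum_{\phi\,:\,\phi(y_i)=c}x_{l,\phi}\ \le\ i+1.\tag{3}$$
Also add a set packing constraint for each axis-parallel line of each cube.

A symmetry preserves each cube and, for each $i$, permutes the $q$ constraints (3). A variable is determined by its cube and the three constraints (3) containing it. Hence the symmetry group is $\mathfrak S([q])^\nu$, acting coordinatewise on the cubes.

Given a satisfying assignment, put $x_{l,\phi}$ into block $\phi(y)$, where $y$ is the true variable of $Z_l$. This yields an orbitopal symmetry whose lines are axis-parallel.

Conversely, an orbitopal symmetry defines an action of $\mathfrak S([q])$ on the $q$ values of each coordinate $y_i$. Every orbit of this action is an equivariant image of a line. The natural action is primitive, so the action on the coordinate is either trivial or equivalent to the natural one. Set $y_i$ to true in the second case.

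If $Z_l$ had no true variable, its cube would be fixed pointwise. If it had at least two, its cube would contain an orbit of size at least $q(q-1)>q$. Both are impossible, since all orbits are lines. □

In particular, the equivalence with graph isomorphism suggested in [7] for detecting leading constraints does not extend to arbitrary BPs, unless graph isomorphism is NP-complete.

Finally, we answer the question of how many variables may stay uncovered.

**Corollary 5.3.** *Consider the detection of orbitopal symmetries with given leading sets and $k$ uncovered variables per block.*

*(i) If $q\ge5$ is part of the input, detection is possible in polynomial time for $k=O(\log N/\log\log N)$.*

*(ii) If $q\ge5$ is fixed, detection is possible in polynomial time for $k=O(\log N)$. Under ETH, it is not possible in polynomial time on the instances with $k\le h(N)\log N$, for any unbounded, nondecreasing, polynomial-time computable function $h$.*

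*Proof.* The upper bounds follow from Theorem 5.1. For the lower bound, pad the BPs of Theorem 5.2 with leading sets of new variables. Each new set gets a set packing constraint and an objective coefficient of its own. This changes neither $k$ nor the answer. We reach $k\le h(N)\log N$ with $N=2^{o(k)}$, so a polynomial algorithm would contradict Theorem 5.2. □

We leave open whether $2^{O(k)}N^{O(1)}$ time is possible when $q\ge5$ is part of the input.

## References

[1] M. Anders, S. Brenner, and G. Rattan. Satsuma: Structure-based symmetry breaking in SAT. arXiv:2406.13557, 2024.

[2] M. Anders, P. Schweitzer, and M. Soos. Algorithms transcending the SAT-symmetry interface. arXiv:2306.00613, 2023.

[3] V. Arvind, B. Das, J. Köbler, and S. Toda. Colored hypergraph isomorphism is fixed parameter tractable. *Algorithmica*, 71:120–138, 2015.

[4] V. Arvind, J. Köbler, S. Kuhnert, and J. Torán. Parameterized complexity of small weight automorphisms. In *Proc. of the 34th STACS*, volume 66 of *LIPIcs*, pages 7:1–7:13, 2017.

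[5] V. Arvind, J. Köbler, S. Kuhnert, and J. Torán. Finding small weight isomorphisms with additional constraints is fixed-parameter tractable. In *Proc. of the 12th IPEC*, volume 89 of *LIPIcs*, pages 2:1–2:13, 2018.

[6] L. Babai. Graph isomorphism in quasipolynomial time. arXiv:1512.03547, version 2, 2016.

[7] T. Berthold and M. E. Pfetsch. Detecting orbitopal symmetries. 2008.

[8] J. Devriendt, B. Bogaerts, M. Bruynooghe, and M. Denecker. Improved static symmetry breaking for SAT. In *Proc. of SAT 2016*, volume 9710 of *LNCS*, pages 104–122, 2016.

[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[10] V. Kaibel and M. E. Pfetsch. Packing and partitioning orbitopes. *Mathematical Programming*, 114(1):1–36, 2008.

[11] L. G. Kovács and C. E. Praeger. Finite permutation groups with large abelian quotients. *Pacific Journal of Mathematics*, 136:283–292, 1989.

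[12] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *Journal of Combinatorial Theory, Series A*, 73:376–380, 1996.

[13] A. Lubiw. Some NP-complete problems similar to graph isomorphism. *SIAM Journal on Computing*, 10:11–21, 1981.

[14] M. E. Pfetsch and T. Rehn. A computational comparison of symmetry handling methods for mixed integer programs. *Mathematical Programming Computation*, 11:37–93, 2019.

[15] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. of the 10th STOC*, pages 216–226, 1978.

[16] P. Schweitzer. Isomorphism of (mis)labeled graphs. In *Proc. of the 19th ESA*, volume 6942 of *LNCS*, pages 370–381, 2011.

[17] P. Schweitzer and D. Wiebking. A unifying method for the design of algorithms canonizing combinatorial objects. arXiv:1806.07466, 2018.

[18] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.
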